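# On the smallest order of a Bernstein estimator that outperforms the empirical distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract** For a twice continuously differentiable distribution function on $[0,1]$, the Bernstein estimator saves a multiple of $n^{2/3}$ observations over the empirical distribution function, in mean integrated squared error, when its order $m$ is a large enough multiple of $n^{2/3}$. We determine how far this can be improved when the coefficients may depend on the data in any way, provided they increase from 0 to 1. Such estimators can eventually outperform the empirical distribution function at every such distribution with strictly positive density if and only if $\liminf mn^{-2/3}\log n>0$. If the density may vanish, the condition becomes $\liminf mn^{-2/3}>0$. We also find the exact asymptotic minimax gain as a function of $\lim mn^{-2/3}\log n$. This is done on classes of positive densities defined by the ratio that fixes the classical optimal order, in the limit of a large bound on the derivative of the density. On those classes, the best improvement of the classical gain by any estimator is the factor $(32/9\pi)^{2/3}\approx1.086$.

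**Keywords** Bernstein polynomials · Beta mixtures · Distribution function estimation · Mean integrated squared error · Deficiency · Second-order minimax bounds

## 1 Introduction

Consider independent observations $X_1,\dots,X_n$ from a distribution function $F$ with density $f$ on $[0,1]$, and write $F_n$ for their empirical distribution function. The Bernstein estimator of Babu et al. (2002) is $\hat F_{m,n}=B_mF_n$, where

$$B_mh(x)=\sum_{k=0}^m h(k/m)P_{k,m}(x),\qquad P_{k,m}(x)=\binom mk x^k(1-x)^{m-k},$$

and the order $m$ depends on $n$. Let $\mathcal F$ be the class of those $F$ for which $f$ is continuously differentiable on $[0,1]$. With $\|\cdot\|$ the norm of $L^2[0,1]$ and $\mathrm{MISE}[\hat F]=\mathbb E\|\hat F-F\|^2$, we measure an estimator by its *gain*

$$\Delta_n(\hat F,F)=n^{4/3}\big(\mathrm{MISE}[F_n]-\mathrm{MISE}[\hat F]\big).$$

Put $\varphi(x)=[x(1-x)]^{1/2}$ and

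$$C_1=\int_0^1F(1-F),\qquad C_2=\pi^{-1/2}\int_0^1\varphi f,\qquad C_3=\tfrac14\|\varphi^2f'\|^2 .$$

When the gain is bounded, $F_n$ needs $n^{2/3}[\Delta_n/C_1+o(1)]$ additional observations to match $\hat F$. This is its deficiency in the sense of Hodges and Lehmann (1970).

Leblanc (2012, Theorems 3 and 4) showed that, for $F\in\mathcal F$ and $mn^{-2/3}\to c\in(0,\infty)$,

$$\Delta_n(\hat F_{m,n},F)\longrightarrow c^{-1/2}C_2-c^{-2}C_3. \tag{1}$$

Our $C_2$ includes the correction by a factor $\sqrt2$ due to Ouimet (2021, Remark 2). The limit is positive when $c>(C_3/C_2)^{2/3}$ and largest at $c=(4C_3/C_2)^{2/3}$. The order $n^{2/3}$ reappears in the later expansions of Ouimet (2021), Hanebeck and Klar (2021) and Lyu et al. (2026). In all of this work, the coefficients are values of $F_n$.

The estimates $\hat F_{m,n}$ are smooth distribution functions, exact at both endpoints, because they belong to

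$$\mathcal B_m=\Big\{\sum_{k=0}^m c_kP_{k,m}:\ 0=c_0\le c_1\le\dots\le c_m=1\Big\}.$$

This is the set of mixtures of the Beta$(k,m+1-k)$ distributions, $1\le k\le m$, and it increases with $m$. Other ways of choosing a member of $\mathcal B_m$ include Bayesian methods (Petrone 1999), quadratic programming (Turnbull and Ghosh 2014) and maximum likelihood (Guan 2016). We call any statistic with values in $\mathcal B_m$ an *estimator of order $m$*. We ask how large its gain can be, and how small $m$ can be if the gain is to stay positive.

For densities bounded away from zero, the answer is that order $3cn^{2/3}/\log n$ suffices to obtain (1), with $C_2$ multiplied by

$$\kappa=(32/9\pi)^{1/2}\approx1.064 .$$

Both 3 and $\kappa$ are optimal in the minimax sense of Theorem 2. When $f$ may vanish, the logarithmic reduction of the order is impossible.

Two lines of earlier work are close to ours. Golubev and Levit (1996) found second-order minimax constants for unrestricted estimators of distribution functions, using filters of the type introduced by Pinsker (1980). The case $a=\infty$ of Theorem 2 is a weighted counterpart of their result. Its proof uses the van Trees inequality (Gill and Levit 1995) and a localized prior in the manner of Golubev and Nussbaum (1990).

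On the side of approximation, the theorem of Lorentz (1963) on positive coefficients gives, for twice differentiable targets, the same error order $1/m$ as $B_m$. The near-Gaussian damping of Legendre components by the Bernstein basis is visible in Derriennic (1981), and has been used for binomial mixtures by Vinayak et al. (2019) and Lee and Kennedy (2026). In particular, the scale $(m\log n)^{1/2}$ appears in Vinayak et al. (2019). Our contribution is the exact dependence of the gain on the order, together with the two thresholds for the order. We know of no earlier lower bound on the order needed to outperform $F_n$ that covers all choices of coefficients.

Section 2 gives two inequalities for the Bernstein basis. In Sect. 3, we construct an estimator and bound its MISE. Section 4 contains the matching lower bound, and Sect. 5 treats fixed distributions. All proofs are in the Appendix.

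## 2 Two basic inequalities

The first result bounds the coefficients of a polynomial whose degree is well below the order of the basis.

**Lemma 1** *If $p=\sum_{k=0}^mc_kP_{k,m}$ has degree at most $q\le m/2$, then*

$$\max_k|c_k|\le3\big(1+qm^{-1/2}\big)\exp\Big\{\frac{q^2}{2(m-q)}\Big\}\|p\|_\infty .$$

Vinayak et al. (2019) have a bound of this type with a factor polynomial in $m$. Such a factor would change the constant 3 in the order $3cn^{2/3}/\log n$.

The second result says that members of $\mathcal B_m$ cannot oscillate quickly. Let $\mathcal J\subset(0,1)$ be a compact interval. Let $\chi\not\equiv0$ be infinitely differentiable and supported in the interior of $\mathcal J$, with $0\le\chi\le1$. Define

$$G(x)=\frac{\mathrm d}{\mathrm dx}\big[\omega^{-3}\chi(x)\sin\omega x\big].$$

As $\omega\to\infty$,

$$\|G'\|_\infty\le\frac{1+o(1)}\omega,\qquad \|G''\|_\infty\le1+o(1),\qquad \omega^4\|G\|^2\to\frac{\|\chi\|^2}2,\qquad \|G''\|^2\to\frac{\|\chi\|^2}2. \tag{2}$$

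**Lemma 2** *Let $0<\alpha<\min_{\mathcal J}\varphi^2$. There is a constant $C_\chi$, depending only on $\chi$, such that, as $m\to\infty$ with $m^{1/2}\le\omega=o(m)$,*

$$|\langle H,G\rangle|\le C_\chi\,\omega^{-3}e^{-\alpha\omega^2/(2m)}H(\mathcal J)+o(\omega^{-4})$$

*uniformly in $H\in\mathcal B_m$. Here $H(\mathcal J)$ is the mass that $H$ gives to $\mathcal J$.*

The factor $H(\mathcal J)$ is what separates positive densities from densities with zeros.

## 3 MISE of a projection estimator

Let $\ell_k$ be the Legendre polynomials on $[0,1]$ with $\ell_k(1)=1$, and put

$$e_k=(2k+1)^{1/2}\ell_k,\qquad Q_k(x)=\int_0^xe_k,\qquad \nu_k=k(k+1),\qquad \hat\theta_k=\frac1n\sum_{i=1}^ne_k(X_i).$$

For integers $1\le R\le d$, define

$$\tilde F(x)=x+\sum_{k=1}^{d-1}\lambda_k\hat\theta_kQ_k(x),\qquad \lambda_k=1-\min(1,k/R)\min(1,\nu_k/\nu_d).$$

When $R=1$, these are Pinsker's weights. Our estimator $\hat F^*$ is the $L^2$ projection of $\tilde F$ on $\mathcal B_m$, which is the solution of a quadratic program. For a constant $c>0$ and all large $n$, we require

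$$d^2\sim2cn^{2/3}\qquad\text{and}\qquad e^{d^2/(2m)}\le n^{1/3}(\log n)^{-3}. \tag{3}$$

Such a $d$ exists whenever $\liminf m\log n/(3n^{2/3})\ge c$. Indeed, take the largest integer that satisfies $d^2\le2cn^{2/3}$ and the second condition. Finally, let

$$\mathcal F(L,\delta)=\{F\in\mathcal F:\ |f'|\le L,\ f\ge\delta\}.$$

**Theorem 1** *Assume that* (3) *holds.*

(i) *If $R=1$ then, for all $L,\delta>0$ and uniformly over $\mathcal F(L,\delta)$,*
$$\Delta_n(\hat F^*,F)\ge\kappa c^{-1/2}C_2-c^{-2}C_3+o(1).$$

(ii) *If $R=\lceil\log n\rceil$ then, for each fixed $F\in\mathcal F$ with $\min f>0$,*
$$\liminf_{n\to\infty}\Delta_n(\hat F^*,F)\ge\kappa c^{-1/2}C_2 .$$
*If also $\liminf mn^{-2/3}>0$, this holds for every $F\in\mathcal F$.*

Part (i) improves on (1) with an order that is smaller by the factor $(\log n)/3$. The reason is that the components of $\tilde F'$ of degree near $d$ have size about $n^{-1/3}$ away from the endpoints. By Lemma 1, passing to Bernstein coefficients magnifies them by about $e^{d^2/(2m)}$. Under (3), a positive density can absorb the result.

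## 4 Largest possible deficiency of the empirical distribution function

The optimal order in (1) depends on $F$ only through $C_3/C_2$. We therefore consider the classes

$$\mathcal G(\rho,L,\delta)=\{F\in\mathcal F(L,\delta):\ C_3\le\rho C_2\},$$

on which that order is at most $(4\rho n)^{2/3}$. Define

$$M_n(L)=\sup_{\hat F}\ \inf_{F\in\mathcal G(\rho,L,\delta)}\frac{\Delta_n(\hat F,F)}{C_2},$$

where the supremum is over all estimators of order $m$. Asymptotically, this is the largest deficiency that can be guaranteed, in units of $n^{2/3}C_2/C_1$.

**Theorem 2** *Let $\rho>0$ and $0<\delta<1$, and assume that $m\log n/(3n^{2/3})\to a\in(0,\infty]$. Put*

$$\Gamma(a,\rho)=\kappa c^{-1/2}-\rho c^{-2},\qquad\text{where } c=\min\{a,(4\rho/\kappa)^{2/3}\}.$$

*Then $\liminf_nM_n(L)\ge\Gamma(a,\rho)$ for every $L>0$, and*

$$\lim_{L\to\infty}\limsup_{n\to\infty}M_n(L)=\Gamma(a,\rho).$$

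*If the supremum is taken over all estimators, without restriction, both statements hold with $a=\infty$.*

Elementary calculus then gives the following.

**Corollary 1** *In the setting of Theorem 2, let $a^*=(\rho/\kappa)^{2/3}$.*

(i) *If $a>a^*$ then, for every $L$ and all large $n$, some estimator of order $m$ has smaller MISE than $F_n$ throughout $\mathcal G(\rho,L,\delta)$. If $a<a^*$ and $L$ is large enough, then for all large $n$ none does.*

(ii) *The value $\Gamma(a,\rho)$ equals the unrestricted value $\Gamma(\infty,\rho)=\kappa^{4/3}\cdot\frac34(4\rho)^{-1/3}$ if and only if $a\ge2^{4/3}a^*$.*

By (1), the classical estimator with its best order achieves $\frac34(4\rho)^{-1/3}$ when $C_3=\rho C_2$. Thus, for large $L$, the deficiency found by Leblanc (2012) can be raised uniformly over $\mathcal G$ by the factor $\kappa^{4/3}\approx1.086$, and no estimator raises it further.

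## 5 Smallest possible order at fixed distributions

Uniformity is essential to the bound $\kappa^{4/3}$, since $c$ may be arbitrarily small in Theorem 1 (ii). The restriction on the growth of $m$ survives without it. Say that a sequence of estimators *eventually outperforms* $F_n$ at $F$ if $\Delta_n(\hat F,F)\ge0$ for all $n$ beyond an index that may depend on $F$.

**Theorem 3** *Let $m=m_n$ be any sequence of positive integers.*

(i) *Some sequence of estimators of order $m$ eventually outperforms $F_n$ at every $F\in\mathcal F$ with $\min f>0$ if and only if $\liminf mn^{-2/3}\log n>0$.*

(ii) *Some sequence of estimators of order $m$ eventually outperforms $F_n$ at every $F\in\mathcal F$ if and only if $\liminf mn^{-2/3}>0$.*

Leblanc (2012) assumes only that $F\in\mathcal F$. Under that assumption, part (ii) shows that no choice of coefficients can lower his order $n^{2/3}$.

## 6 Conclusion

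The classical Bernstein estimator is close to optimal in the size of its uniform gain. For positive densities, however, its order is larger than necessary by a logarithmic factor, and Theorem 2 gives the exact exchange between order and gain. For densities with zeros, the order $n^{2/3}$ is necessary.

These results are asymptotic. The second condition in (3) is restrictive unless $n$ is very large, and we make no claim about small samples. We have considered only the MISE, because the value of a member of $\mathcal B_m$ at a single interior point is almost unconstrained.

## Appendix

We write $C$ for constants that do not depend on $n$. The theorems of Jackson and Voronovskaya and the polynomial inequalities of Bernstein and Markov are used as in DeVore and Lorentz (1993).

The first two proofs use the same change of variable. For $t\in[0,1]$ and $|\vartheta|<\pi$, let

$$D=1-t+te^{i\vartheta},\qquad z=te^{i\vartheta}/D,\qquad s=2\varphi(t)|\sin(\vartheta/2)|.$$

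Then $1-z=(1-t)/D$ and $|D|^2=1-s^2$.

*Proof of Lemma 1* Since $c_0=p(0)$ and $c_m=p(1)$, we may take $0<k<m$. Set $t=k/m$. From $D^mp(z)=\sum_jc_jP_{j,m}(t)e^{ij\vartheta}$, we get

$$|c_k|P_{k,m}(t)\le\frac1{2\pi}\int_{-\pi}^{\pi}|D^mp(z)|\,\mathrm d\vartheta .$$

Bernstein's inequality for ellipses states that $|p(z)|\le\varrho^q\|p\|_\infty$, where $\varrho\ge1$ solves $\varrho+\varrho^{-1}=2(|z|+|1-z|)$. The right-hand side of this equation is $2/|D|$, so $\varrho=(1+s)/|D|$. With $s_0=q/(m-q)\le2q/m$,

$$|D|^m\varrho^q\le\exp\Big\{qs-\frac{(m-q)s^2}2\Big\}\le\exp\Big\{\frac{q^2}{2(m-q)}\Big\}\,e^{-m(s-s_0)^2/4}.$$

As $s\ge2\varphi(t)|\vartheta|/\pi$, the average over $\vartheta$ of the last factor is at most $[s_0+(\pi/m)^{1/2}]/[2\varphi(t)]$. The standard Stirling bound $P_{k,m}(t)\ge[8m\varphi^2(t)]^{-1/2}$ completes the proof. □

*Proof of Lemma 2* Integration by parts gives $\langle H,G\rangle=-\omega^{-3}\,\mathbb E[\chi(T)\sin\omega T]$ with $T\sim H$. By linearity, we may assume that $T$ is Beta$(k,m+1-k)$, so that $\mathrm{Var}\,T\le1/(4m)$.

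Choose $\varepsilon>0$ such that the $2\varepsilon$-neighbourhood of the support of $\chi$ lies in $\mathcal J$. If $\mathbb ET$ is farther than $\varepsilon$ from that support, then $\mathbb E\chi(T)=O(m^{-1})$ by Chebyshev's inequality. This suffices, because $m^{-1}=o(\omega^{-1})$. Otherwise, $H(\mathcal J)=1-O(m^{-1})$.

In the second case, let $|y-\omega|\le m^{1/4}$ and $\vartheta=y/m$. In the integral that defines $\mathbb Ee^{iyT}$, replace the segment $[0,1]$ by the arc $t\mapsto z$. On this arc,

$$z^{k-1}(1-z)^{m-k}\,\mathrm dz=e^{ik\vartheta}D^{-(m+1)}t^{k-1}(1-t)^{m-k}\,\mathrm dt,$$

while $\operatorname{Im}z\ge\varphi^2(t)\sin\vartheta$ and $|D|^2\ge1-\varphi^2(t)\vartheta^2$. Since $\vartheta\to0$ and $y\sim\omega$, we have, uniformly in $k$ and $y$,

$$|\mathbb Ee^{iyT}|\le\mathbb E\exp\Big\{-[1+o(1)]\frac{\varphi^2(T)y^2}{2m}\Big\}\le e^{-\alpha\omega^2/(2m)}+O(m^{-1}).$$

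Now write $\chi(x)=\int\hat\chi(\xi)e^{i\xi x}\,\mathrm d\xi$. The range $|\xi|>m^{1/4}$ contributes $O(m^{-1})$, so the result holds with $C_\chi=\int|\hat\chi|$. □

We need the following facts on Legendre polynomials (Szegő 1975, Chaps. 4 and 7). For $k\ge1$,

$$Q_k=\frac{\ell_{k+1}-\ell_{k-1}}{2(2k+1)^{1/2}},\qquad \varphi^2Q_k''=-\nu_kQ_k,$$

$$|e_k|\le\min\{(2k+1)^{1/2},\,C\varphi^{-1/2}\},\qquad |Q_k|\le C/k. \tag{4}$$

The functions $\nu_k^{1/2}Q_k/\varphi$ therefore form an orthonormal basis of $L^2[0,1]$. With $\theta_k=\int e_kf$, the coefficients of $-\varphi f'$ in this basis are $\nu_k^{1/2}\theta_k$. Hence

$$\sum_{k\ge1}\nu_k\theta_k^2=\|\varphi f'\|^2,\qquad -\varphi^2f'=\sum_{k\ge1}\nu_k\theta_kQ_k. \tag{5}$$

**Lemma 3** *Let $d^2\sim2cn^{2/3}$. If $R=1$, then $\Delta_n(\tilde F,F)\ge\kappa c^{-1/2}C_2-c^{-2}C_3+o(1)$ uniformly over $\mathcal F(L,0)$. If $R=\lceil\log n\rceil$, then $\Delta_n(\tilde F,F)\to\kappa c^{-1/2}C_2$ for each $F\in\mathcal F$.*

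*Proof* We start with the variance. Set $\ell_{-1}=1$ and $\lambda_{-1}=\lambda_0=1$, and let $a_j=\ell_{j-1}-\ell_{j+1}$. The coefficient of $\ell_j$ in $\tilde F$ is the sample mean of $(\lambda_{j-1}\ell_{j-1}-\lambda_{j+1}\ell_{j+1})(X_i)/2$. In $F_n$ it is the sample mean of $a_j(X_i)/2$.

Since $f\le1+L$, we have $\mathrm{Var}\,\ell_j(X_1)\le C/(j+1)$. Also, $|\lambda_{j\pm1}-\lambda_j|$ is at most $C(j+1)/d^2$ for $j\le d$ and vanishes for $j>d$. As $\|\ell_j\|^2=(2j+1)^{-1}$, it follows that

$$C_1-n\int_0^1\mathrm{Var}\,\tilde F=\sum_{j\ge0}\frac{(1-\lambda_j^2)\,\mathrm{Var}\,a_j(X_1)}{4(2j+1)}+O(d^{-2}\log d). \tag{6}$$

By (4), $ja_j^2$ is uniformly bounded. With $\cos\vartheta=2x-1$, Laplace's formula (Szegő 1975, Theorem 8.21.2) gives

$$ja_j^2(x)=\frac{16}\pi\varphi(x)\sin^2\Big\{\Big(j+\frac12\Big)\vartheta-\frac\pi4\Big\}+o(1),\qquad 0<x<1.$$

Moreover, $\mathbb Ea_j(X_1)=O(j^{-3/2})$ by (5). The Riemann–Lebesgue lemma now yields $j\,\mathrm{Var}\,a_j(X_1)\to(8/\pi)\int\varphi f$. The convergence is uniform, because the densities concerned form a relatively compact subset of $C[0,1]$. The terms with $j\le R$ contribute $O(R/d^2)$ to (6), which therefore equals

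$$\frac{\int\varphi f}{\pi d}\int_0^\infty\frac{1-(1-t^2)_+^2}{t^2}\,\mathrm dt+o(d^{-1})=\frac{8C_2}{3\sqrt\pi\,d}+o(d^{-1})=n^{-1/3}\big[\kappa c^{-1/2}C_2+o(1)\big].$$

We turn to the bias. Put $\mu_k=\min(1,k/R)\min(1,\nu_d/\nu_k)$, so that

$$\nu_d(F-\mathbb E\tilde F)=\sum_{k\ge1}\mu_k\nu_k\theta_kQ_k .$$

The squared norm of this function is at most $\sum_k\mu_k^2\nu_k\theta_k^2$. For fixed $F$ and $R\to\infty$, this tends to zero by (5) and dominated convergence. The second assertion follows.

For $R=1$, write $\nu_k\theta_kQ_k=w_k(\ell_{k+1}-\ell_{k-1})$, and set $w_{-1}=w_0=0$ and $\mu_{-1}=\mu_0=1$. The coefficient of $\ell_j$ in $\nu_d(F-\mathbb E\tilde F)$ is

$$\mu_{j-1}(w_{j-1}-w_{j+1})+(\mu_{j-1}-\mu_{j+1})w_{j+1}.$$

By (5), $w_{j-1}-w_{j+1}$ is the coefficient of $\ell_j$ in $-\varphi^2f'$, and $\sum_kw_k^2/k\le CL^2$. Since $0\le\mu_j\le1$ and $|\mu_{j-1}-\mu_{j+1}|\le4/d$, we obtain $\nu_d\|F-\mathbb E\tilde F\|\le2C_3^{1/2}+CL/d$. The first assertion follows from $\nu_d\sim2cn^{2/3}$. □

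**Lemma 4** *Assume* (3)*, let $\delta>0$, and let $R$ be $1$ or $\lceil\log n\rceil$. Uniformly over $\mathcal F(L,\delta)$, the $L^2$ distance from $\tilde F$ to $\mathcal B_m$ satisfies*

$$\mathbb E\,\mathrm{dist}(\tilde F,\mathcal B_m)=O\big(n^{-2/3}(\log n)^{-2}\big).$$

*Proof* Write $\Lambda=\log n$ and $Sf=\sum_{k\ge0}\lambda_k\theta_ke_k=\mathbb E\tilde F'$. Let $p_k$ be the best uniform approximation of $f$ of degree $k$. By Jackson's theorem, $\|f-p_k\|_\infty\le C/(k+1)$. We first show that

$$\|Sf-f\|_\infty\le C/d. \tag{7}$$

Suppose that $R=1$. The $(C,1)$ means $\sigma_k$ of Legendre series are uniformly bounded operators on $C[0,1]$ (Gronwall 1913). Summation by parts gives $S=\sum_k(k+1)(\lambda_k-2\lambda_{k+1}+\lambda_{k+2})\sigma_k$. The absolute values of these weights sum to at most 3, so $S$ is bounded uniformly in $d$.

If $p$ has degree $k\le d$, then $p-Sp=-(\varphi^2p')'/\nu_d$. With $x=(1-\cos\vartheta)/2$, we have $(\varphi^2p')'=\mathrm d^2p/\mathrm d\vartheta^2+(1-2x)p'/2$. The inequalities of Bernstein and Markov then give $\|p-Sp\|_\infty\le2k^2\|p\|_\infty/\nu_d$.

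Apply this to $p_1-p_0$ and to $p_{2^j}-p_{2^{j-1}}$ for $1\le j\le i$, where $2^i\le d<2^{i+1}$. Summing gives $\|p_{2^i}-Sp_{2^i}\|_\infty\le C/d$, and (7) follows. By (5), taking $R=\lceil\Lambda\rceil$ changes $Sf$ by $O(R^3/d^2)$, so (7) holds in that case too.

Next, we damp the high-degree noise near the endpoints. Let $q=\lfloor d/4\rfloor$, $r=\lceil\Lambda^4\rceil$ and $T(x)=1-(1-2x)^{2r}$. Split $\tilde F-\mathbb E\tilde F=Z_1+Z_2$, where $Z_1$ collects the terms $\lambda_k(\hat\theta_k-\theta_k)Q_k$ with $k\le q$. Define

$$F^\circ=\tilde F-(1-T)Z_2 .$$

This polynomial has degree at most $d+2r$, and $F^\circ(0)=0$, $F^\circ(1)=1$. Orthonormality of the $e_k$ and (4) give $\mathrm{Var}\,Z_2(x)\le Cn^{-1}\sum_{k>q}Q_k^2(x)\le C/(nd)$. Thus

$$\mathbb E\|\tilde F-F^\circ\|^2\le C/(ndr)=O(n^{-4/3}\Lambda^{-4}).$$

Since $\|\tilde F\|\le Cd^{1/2}$ for every sample, it remains to prove that $F^\circ\in\mathcal B_m$ with probability $1-O(n^{-2})$.

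Let $h_k$ be polynomials of degree at most $2d$ with $\sum_{k<d}h_k^2\le\sigma^2$ on $[0,1]$. At each point, $\sum_k\lambda_k(\hat\theta_k-\theta_k)h_k$ is a mean of $n$ independent centred variables, with variance at most $C\sigma^2$ and absolute value at most $2d\sigma$. By Markov's polynomial inequality, its supremum is at most twice its maximum over a grid of $O(d^2)$ points. Bernstein's exponential inequality therefore bounds the supremum by $C\sigma(\Lambda/n)^{1/2}$ with probability $1-O(n^{-2})$.

For $Z_1'$, we take $h_k=e_k$ for $k\le q$, and $\sigma=d$. For $(TZ_2)'$, we take $h_k=Te_k+T'Q_k$ for $k>q$. Here $T\le\min(1,4r\varphi^2)\le(4r\varphi^2)^{1/4}$ and $|T'|\le4r$, so (4) gives $|h_k|\le C\Lambda$. With probability $1-O(n^{-2})$, then,

$$\|Z_1'\|_\infty\le Cn^{-1/6}\Lambda^{1/2},\qquad\|(TZ_2)'\|_\infty\le Cn^{-1/3}\Lambda^{3/2}.$$

On this event, write

$$(F^\circ)'=B_qf+\big[p_q-B_qf+Z_1'\big]+\big[Sf-p_q+(TZ_2)'\big],$$

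and expand the three terms in the basis $P_{k,m-1}$. Note that $d^2/m=O(\Lambda)$ by (3).

- The coefficients of $B_qf$ are averages of values of $f$, so they are at least $\delta$.
- The first bracket has degree at most $d/4$. As $\|B_qf-f\|_\infty\le Lq^{-1/2}$, its supremum norm is $O(n^{-1/6}\Lambda^{1/2})$. By Lemma 1 and (3), its coefficients are $O(n^{-1/6+1/48}\Lambda)$.
- The second bracket has degree at most $d+2r$ and, by (7), supremum norm $O(n^{-1/3}\Lambda^{3/2})$. The exponent in Lemma 1 is $d^2/(2m)+o(1)$, so its coefficients are $O(n^{-1/3}\Lambda^2e^{d^2/(2m)})=O(\Lambda^{-1})$.

For large $n$, all coefficients of $(F^\circ)'$ are thus positive, and so $F^\circ\in\mathcal B_m$. □

The lower bounds use random perturbations of a density $f_0$. Given a function $g$, we put

$$u(y)=\int_0^yg,\qquad \tilde u=u-\int_0^1uf_0,\qquad f=f_0(1+\tilde u). \tag{8}$$

We write $C_2^0=\sqrt\pi/8$ for the value of $C_2$ at the uniform distribution.

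**Lemma 5** *In each case below there exist, for all large $n$, piecewise continuous random functions $g$ with mean zero, whose restrictions to the cells of a partition into intervals of equal length $h\asymp n^{-1/3}$ are independent. The bounds on the gain hold for every $M\ge1$, every density $f_0\le M$ and every bounded estimator, with $F$ defined by* (8).

(i) *Given $c>0$ and $0<\varepsilon<1/4$, we can have $\|g\|_\infty\le K$ for a constant $K=K(c,\varepsilon)$, $\|u\|_\infty\le\varepsilon$, and*
$$\tfrac14\mathbb E\|\varphi^2g\|^2\le\tfrac14\kappa c^{3/2}C_2^0+\varepsilon,\qquad \mathbb E\Delta_n(\hat F,F)\le M\big[\tfrac34\kappa c^{-1/2}C_2^0+\varepsilon\big].$$

(ii) *Given $0<K<1/4$, we can have $\|g\|_\infty\le K$ and $\mathbb E\Delta_n(\hat F,F)\le MK'$, where $K'$ depends only on $K$.*

*Proof* Fix $c>0$, $0<\eta<1/2$ and an integer $N\ge1$. Let $h=1/\lceil n^{1/3}/N\rceil$. On each cell $I=[t,t+h)$, take the orthonormal basis

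$$\psi_{I,0}=h^{-1/2},\qquad\psi_{I,j}(x)=(2/h)^{1/2}\cos\{\pi j(x-t)/h\},\quad j\ge1.$$

For $i=(I,j)$, let $\Psi_i(y)=\int_0^y\psi_i$, and put

$$J_I=\frac{(2c)^{1/2}N}{\pi\max\{\varphi(t),\eta\}},\qquad W_I=\frac{\pi J_I}h\sim\frac{(2c)^{1/2}n^{1/3}}{\max\{\varphi(t),\eta\}},\qquad\beta_i=\Big(1-\frac{j^2}{J_I^2}\Big)_+ .$$

Set $\tau_i^2=W_I^2\beta_i/n$ for $j\ge1$, and $\tau_i^2=W_I^2/(nN^{1/2})$ for $j=0$.

Let the $\zeta_i$ be independent, with a common symmetric, smooth, compactly supported density of variance 1 and Fisher information at most $1+\eta$. A smoothly truncated and rescaled normal density will do. Define the finite sum $g=\sum_i\xi_i\psi_i$, where $\xi_i=\tau_i\zeta_i$.

Then $\|g\|_\infty$ is bounded uniformly in $n$. For $j\ge1$, $\Psi_{I,j}$ vanishes outside $I$, so these terms contribute $O(h)$ to $u$. With constants $C$ that depend only on $c$ and $\eta$, we get

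$$\|u\|_\infty\le CN^{-3/4}+O(h),\qquad \epsilon_n:=4\sup_y\mathbb Eu^2(y)\le CN^{-1/2}n^{-1/3}+O(h^2). \tag{9}$$

In both cases of the lemma we will have $\|u\|_\infty\le1/4$. Then $|\tilde u|\le1/2$, $\mathbb E\tilde u=0$ and $\mathbb E\tilde u^2\le\epsilon_n$, so that $\mathbb E(1+\tilde u)^{-1}\le1+2\epsilon_n$.

Fix $x$, and let $1_x(y)=\mathbb I(y\le x)$ and $k_x(y)=1-\sum_i\beta_i\psi_i(x)\Psi_i(y)$. A subscript 0 will denote moments under $f_0$. Move $\xi$ in the direction with coordinates $-\beta_i\psi_i(x)/n$. The derivative of $F(x)$ in this direction is $A_x=\mathrm{Cov}_0(1_x,k_x)/n$. The expected information of the sample plus that of the prior is at most

$$I_x=\frac{1+2\epsilon_n}n\,\mathrm{Var}_0(k_x)+\frac{1+\eta}{n^2}\sum_{\beta_i>0}\frac{\beta_i^2\psi_i^2(x)}{\tau_i^2}.$$

The van Trees inequality gives $\mathbb E[\hat F(x)-F(x)]^2\ge A_x^2/I_x\ge2A_x-I_x$.

Put $V_x=\mathrm{Var}_0(k_x-1_x)$. Then

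$$2\,\mathrm{Cov}_0(1_x,k_x)-\mathrm{Var}_0(k_x)=F_0(x)[1-F_0(x)]-V_x,\qquad \mathrm{Var}_0(k_x)\le\tfrac12+2V_x.$$

Also, $\mathbb E\,F(1-F)\le F_0(1-F_0)$, because $\mathbb EF=F_0$. As a function of $x$, $k_x(y)-1_x(y)$ has the expansion $\sum_i(1-\beta_i)\Psi_i(y)\psi_i(x)$. Since $\beta_{I,0}=1$ and $\|\Psi_{I,j}\|=h/(\pi j)$ for $j\ge1$,

$$\int_0^1V_x\,\mathrm dx\le M\sum_IW_I^{-2}\sum_{j\ge1}(1-\beta_{I,j})^2\frac{J_I^2}{j^2}.$$

We now integrate the van Trees bound over $x$. For $j\ge1$, we have $(1-\beta_{I,j})^2J_I^2/j^2+\beta_{I,j}=\min(1,J_I^2/j^2)$, and the sum of this over $j$ is at most $2J_I$. For large $n$, therefore,

$$\mathbb E\Delta_n(\hat F,F)\le Mn^{1/3}\Big[(1+\eta)\sum_I\frac{2J_I+N^{1/2}}{W_I^2}+\epsilon_n\Big].$$

Using (9) and $J_I/W_I=h/\pi$, this gives

$$\mathbb E\Delta_n(\hat F,F)\le M\Big[\frac{2(1+\eta)}{\pi(2c)^{1/2}}\int_0^1\max(\varphi,\eta)+CN^{-1/2}+o(1)\Big]. \tag{10}$$

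Similarly, $\sum_{j\ge1}\beta_{I,j}\le2J_I/3$ yields

$$\tfrac14\mathbb E\|\varphi^2g\|^2\le\frac{(2c)^{3/2}}{6\pi}\int_0^1\max(\varphi,\eta)+CN^{-1/2}+o(1).$$

Since $\int\varphi=\sqrt\pi\,C_2^0$, part (i) follows by taking $\eta$ small and then $N$ large.

For (ii), take $N=1$, $\eta=1/4$ and $c$ so small that every $J_I<1$. Only the terms with $j=0$ remain, and $\|g\|_\infty$ is at most an absolute constant times $c^{1/2}$. Choose $c$ to make this less than $K$, and apply (10). □

The derivative of the density in (8) may have jumps, which causes no difficulty. If $F_0\in\mathcal F$, approximate $g$ almost everywhere by continuous functions with the same bound. This produces members of $\mathcal F$ whose densities converge uniformly. Along them $C_2$ and $C_3$ converge, and so does $\Delta_n(\hat F,\cdot)$ for fixed $n$ and bounded $\hat F$. Lower bounds on the gain thus pass to the distributions (8), and we use this without further comment.

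We will apply Lemma 5 with $F_0=F_*+AG$, where $F_*$ is a distribution function and $A\ge0$ is a constant. Expanding the square and using $\mathbb EF=F_0$ gives

$$\mathbb E\Delta_n(\hat F,F)=\mathbb E\Delta_n(\hat F+AG,F)-n^{4/3}\Big[A^2\|G\|^2-2A\,\mathbb E\langle\hat F-F_*,G\rangle\Big]. \tag{11}$$

Lemma 5 bounds the first term on the right, and Lemma 2 bounds $\langle\hat F,G\rangle$. For a fixed $F_*\in\mathcal F$, two integrations by parts and the Riemann–Lebesgue lemma give $\langle F_*,G\rangle=o(\omega^{-4})$.

*Proof of Theorem 1* Let $e=\hat F^*-\tilde F$. Since $\mathcal B_m$ is convex, $\langle e,\hat F^*-H\rangle\le0$ for every $H\in\mathcal B_m$. Hence

$$\|\hat F^*-F\|^2-\|\tilde F-F\|^2=2\langle e,\hat F^*-F\rangle-\|e\|^2\le2\|e\|\,\mathrm{dist}(F,\mathcal B_m)-\|e\|^2. \tag{12}$$

On $\mathcal F(L,\delta)$, we have $\mathrm{dist}(F,\mathcal B_m)\le\|B_mF-F\|_\infty\le L/(8m)$, which is $O(n^{-2/3}\log n)$ by (3). By Lemma 4, the expectation of (12) is then at most $O(n^{-4/3}/\log n)$. Lemma 3 now gives (i) and the first statement of (ii).

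For the last statement, note that (12) is at most $\mathrm{dist}^2(F,\mathcal B_m)$. It is therefore enough to show that $\mathrm{dist}(F,\mathcal B_m)=o(m^{-1})$ for each $F\in\mathcal F$.

The continuous function $b=\varphi^2f'/2$ vanishes outside the open set $\{x\in(0,1):f(x)>0\}$, because interior zeros of $f$ are minima. Given $\varepsilon>0$, choose a smooth $\psi$ with compact support in that set and $\|b-\psi\|_\infty\le\varepsilon$. For large $m$, $F-\psi/m$ is a distribution function, so $B_m(F-\psi/m)\in\mathcal B_m$. By Voronovskaya's theorem, this polynomial equals $F+(b-\psi)/m+o(m^{-1})$ uniformly. As $\varepsilon$ is arbitrary, the claim follows. □

*Proof of Theorem 2* The bound on $\liminf M_n(L)$ follows from Theorem 1 (i), since $C_2\ge\delta C_2^0$ on $\mathcal G$.

For the converse, we may truncate any estimator to $[0,1]$, so that $\Delta_n\ge-n^{4/3}$. Fix $0<\rho'<\rho$ and $\eta>0$, and put

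$$c=\min\{a,(4\rho'/\kappa)^{2/3}\},\qquad\rho''=\rho'-\tfrac14\kappa c^{3/2}\ge0.$$

If $\rho''=0$, set $A=0$. The argument below then makes no use of $G$ or $\mathcal B_m$, so it covers unrestricted estimators.

If $\rho''>0$, then $c=a<\infty$. Choose $\mathcal J$ around $1/2$ and $\alpha<\min_{\mathcal J}\varphi^2$ such that $4\alpha(1+\eta)>1$. Define $\omega$ and $A$ by

$$\omega^2=8(1+\eta)an^{2/3},\qquad A^2\|\chi\|^2=128\rho''C_2^0 .$$

Then $\omega^2/(2m)\sim\frac43(1+\eta)\log n$, so $e^{-\alpha\omega^2/(2m)}=o(\omega^{-1})$. By Lemma 2, $\langle H,G\rangle=o(\omega^{-4})$ uniformly over $\mathcal B_m$.

In either case, take $F_*(x)=x$ and the prior of Lemma 5 (i). Since $\|f_0\|_\infty\to1$, (2) and (11) give, uniformly over the estimators considered,

$$\mathbb E\Delta_n(\hat F,F)\le C_2^0\Big[\tfrac34\kappa c^{-1/2}-\frac{\rho''}{(1+\eta)^2c^2}\Big]+\varepsilon+o(1). \tag{13}$$

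We next check that the prior is concentrated on $\mathcal G$. For small $\varepsilon$ and large $n$, we have $f>\delta$, $|f'|\le L:=2A+2K$ and $C_2\ge(1-3\varepsilon)C_2^0$. From $f'=AG''(1+\tilde u)+(1+AG')g$, we also get

$$C_3^{1/2}\le Y^{1/2}+\varepsilon A+o(1),\qquad Y=\tfrac14\|\varphi^2(AG''+g)\|^2 .$$

Since $\mathbb Eg=0$ and $\varphi^4\le1/16$, Lemma 5 and (2) give $\mathbb EY\le\rho'C_2^0+\varepsilon+o(1)$. Moreover, $Y$ is a sum of $1/h$ independent terms, each $O(h)$. By Hoeffding's inequality, $\mathbb P(Y>\mathbb EY+\varepsilon)$ is exponentially small in $n^{1/3}$.

The constant $A$ does not depend on $\varepsilon$. For small $\varepsilon$, the event $\Omega=\{C_3<\rho C_2\}$ therefore has probability $1-o(n^{-4/3})$. If $\gamma$ denotes the infimum of $\Delta_n(\hat F,F)/C_2$ over $\mathcal G$, then

$$\mathbb E\Delta_n(\hat F,F)\ge\gamma\,\mathbb E[C_2\mathbb I(\Omega)]-o(1).$$

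As $C_2$ is linear in $f$, we have $\mathbb E[C_2\mathbb I(\Omega)]\to C_2^0$. Comparison with (13) yields

$$\limsup_{n\to\infty}M_n(L)\le\tfrac34\kappa c^{-1/2}-\frac{\rho''}{(1+\eta)^2c^2}+\frac\varepsilon{C_2^0}.$$

The left-hand side is nonincreasing in $L$. Letting $\varepsilon\to0$ and then $\eta\to0$, the right-hand side tends to $\kappa c^{-1/2}-\rho'c^{-2}=\Gamma(a,\rho')$. Finally, let $\rho'\to\rho$. □

*Proof of Theorem 3* Both conditions are sufficient by Theorem 1 (ii), since $C_2>0$.

For necessity, give $\mathcal F$ the complete metric of $C^2[0,1]$. The subset $\{\min f>0\}$ is open and the subset $\{f(1/2)=0\}$ is closed, so both are Baire spaces. Suppose that a sequence of estimators of order $m$ eventually outperforms $F_n$ at every point of one of them. That space is then covered by the closed sets $\{F:\Delta_n\ge0\text{ for all }n\ge k\}$, $k\ge1$. Hence it contains a ball $\mathcal U$ on which $\Delta_n\ge0$ for all $n\ge k$, for a single $k$.

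(i) Work in the first space, and let $F_*$ be the centre of $\mathcal U$. Take $\mathcal J=[1/3,2/3]$ and $\alpha=1/5$. By (2), we can fix $A,K>0$ so small that the prior of Lemma 5 (ii) around $F_*+AG$ stays in $\mathcal U$ whenever $\omega$ and $n$ are large.

Suppose that $mn^{-2/3}\log n\to0$ along a subsequence, and fix $a>0$. Along that subsequence, the estimators eventually have order $\lceil3an^{2/3}/\log n\rceil$. With $\omega^2=16an^{2/3}$, Lemma 2 gives $\langle\hat F,G\rangle=o(\omega^{-4})$. By (11),

$$0\le\mathbb E\Delta_n(\hat F,F)\le(\|f_*\|_\infty+1)K'-\frac{A^2\|\chi\|^2}{512a^2}+o(1).$$

This is impossible for small $a$.

(ii) Work in the second space, whose members satisfy $f(1/2)=f'(1/2)=0$. Multiplying by a smooth cutoff and renormalizing shows that densities vanishing near $1/2$ are dense in it. We may thus assume that the centre of $\mathcal U$ has a density $f_1$ that vanishes on an open interval not containing $1/2$. Take $\mathcal J$ inside this interval. Take also a smooth $\chi_1$ supported in the interval, with $0\le\chi_1\le1$ and $\chi_1=1$ on $\mathcal J$.

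Suppose that $m=o(n^{2/3})$ along a subsequence. Increasing $m$ if necessary, assume also that $m\to\infty$. Fix $\alpha$ as in Lemma 2. Let $\omega=Bm^{1/2}$, where $B\ge1$ is so large that $6C_\chi e^{-\alpha B^2/2}\le\|\chi\|^2/4$. Define

$$f_*=\Big(1-\frac{2A}\omega\int_0^1\chi_1\Big)f_1+\frac{2A}\omega\chi_1 .$$

By (2), $f_0=f_*+AG'$ is a density for large $n$, and it vanishes at $1/2$. Since $f_*=2A/\omega$ on $\mathcal J$, we have $\langle F_*,G\rangle=o(\omega^{-4})$. For small fixed $A$ and $K$, the prior of Lemma 5 (ii) again stays in $\mathcal U$.

Under this prior, $\int\chi_1\,\mathrm dF\le3A/\omega$. Also, $\mathbb E\|\hat F-F\|\le n^{-1/2}=o(\omega^{-1})$, because $\Delta_n\ge0$. Integration by parts then gives

$$\mathbb E\hat F(\mathcal J)\le\mathbb E\int\chi_1\,\mathrm d\hat F\le\frac{3A}\omega+\|\chi_1'\|\,\mathbb E\|\hat F-F\|=\frac{3A+o(1)}\omega .$$

By Lemma 2 and the choice of $B$, it follows that $2A\,\mathbb E|\langle\hat F,G\rangle|\le\omega^{-4}[A^2\|\chi\|^2/4+o(1)]$. Substituting this in (11), we obtain

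$$0\le\mathbb E\Delta_n(\hat F,F)\le C-n^{4/3}\omega^{-4}\big[A^2\|\chi\|^2/4+o(1)\big].$$

The right-hand side tends to $-\infty$ along the subsequence, which is a contradiction. □
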